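# EXCLUDING ONE SUBMATRIX: THE LIMITS OF A SOLVABLE CASE OF THE HAMILTONIAN CIRCUIT PROBLEM

Claude

*Autonomous unpublished manuscript*

> Gilmore and Gomory decided which directed graphs with nested successor sets have Hamiltonian circuits. Their hypothesis excludes the 2×2 identity matrix from the adjacency matrix. We ask what happens when another fixed 0–1 matrix $F$ is excluded instead. If $F$ is excluded from each fully indecomposable block, we obtain the answer for every $F$: the problem is solvable in polynomial time when $F$ or its transpose is contained in one of four matrices with at most six entries, and is NP-complete otherwise. If $F$ is excluded from the whole adjacency matrix, the same classification holds provided $F$ has no zero row or column. The constructions show that the nested case becomes NP-complete when each node may lose one outgoing and one incoming arc. The algorithm also decides in polynomial time whether an arc-colored directed graph has an Euler circuit in which consecutive arcs differ in color.

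LET $G$ be a directed graph on $n$ nodes, with loops allowed, and let $\Gamma_i$ be the set of successors of node $i$. An *assignment* is a permutation $\psi$ with $\psi(i)\in\Gamma_i$ for all $i$. A *tour*, or Hamiltonian circuit, is an assignment with only one cycle. An arc is *usable* if it occurs in some assignment. A graph with a tour must satisfy the following condition.

$$\text{There is an assignment, and the usable arcs connect all the nodes.}\tag{1}$$

In their study of the one state-variable machine, Gilmore and Gomory [11, Theorem 6] showed that (1) is also sufficient when the sets $\Gamma_i$ are nested.† Such graphs arise from a furnace that is only allowed to cool between jobs. If job $i$ starts at temperature $A_i$ and ends at $B_i$, then $\Gamma_i=\{j:A_j\le B_i\}$.

† They use a sparser graph, which has the same components whenever an assignment exists. The existence of an assignment has to be understood in their statement.

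Our purpose is to find how far the hypothesis of nested sets can be weakened. Say that a matrix *contains* $F$ if some submatrix becomes $F$ when its rows and columns are permuted independently. Otherwise it *avoids* $F$. We write matrices row by row. Thus the sets $\Gamma_i$ are nested exactly when the adjacency matrix avoids $(10/01)$.

The usable arcs occupy disjoint square submatrices of the adjacency matrix, called its *blocks*. Since no other arcs matter, we exclude $F$ from each block. The answer involves the four matrices

$$L=\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix},\quad N=\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix},\quad K=\begin{pmatrix}1&1&0\\1&0&0\end{pmatrix},\quad E=\begin{pmatrix}1&1&0&0\end{pmatrix}.\tag{2}$$

Condition (1) remains sufficient exactly when $F$ or its transpose is contained in $L$. The tour problem remains polynomial when $F$ or its transpose is contained in any of the matrices (2). For every other $F$ it is NP-complete. When $F$ has no zero row or column, this hardness persists even if the whole adjacency matrix avoids $F$.

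The solvable case $L$ is essentially known [2]. The cases $N$, $K$ and $E$ need a different method. We represent each block by interchanges, as Gilmore and Gomory do, but the interchanges can no longer be chosen independently. A delta-matroid parity computation then takes the place of their spanning tree.

The second section describes two ways of replacing a block, and the third treats condition (1). The fourth and fifth sections develop the algorithm. In the sixth we construct hard instances from three blocks of order four, and in the seventh we show that these account for every remaining $F$. The last section collects the steps of the algorithm, gives an example and some consequences, and discusses earlier work.

## BLOCKS AND JUNCTIONS

We regard a row of a 0–1 matrix as the set of columns in which it has ones. A row or column is *full* if it has no zero. A *matching* of a square matrix is a bijection from rows to columns that uses only ones.

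We recall the decomposition of Dulmage and Mendelsohn [7]. Given an assignment $\varphi$, let $D_\varphi$ have an arc $i\to j$ whenever $\varphi(j)\in\Gamma_i$. Each strong component $R$ of $D_\varphi$ determines a block, the submatrix with rows $R$ and columns $\varphi(R)$. The blocks do not depend on $\varphi$, and their ones are exactly the usable arcs. An assignment is an independent choice of a matching in each block. In a block of order at least two, every row has at least two ones. A graph without an assignment has no blocks.

We will use a slightly more general object. A *junction* consists of a set $R$ of nodes called its rows, a set $S$ of nodes called its columns, and a family of bijections $R\to S$. A *system* is a collection of junctions in which each node occurs once as a row and once as a column. Choosing a bijection in each junction gives a permutation of the nodes, which is a tour if it has one cycle. The blocks of $G$, with their matchings, form a system with the same tours as $G$.

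A *return* for a junction is a bijection $\rho:S\to R$. The junction *accepts* $\rho$ if $\rho\mu$ is a single cycle on $R$ for one of its bijections $\mu$. Two junctions on $R$ and $S$ are *equivalent* if they accept the same returns. A junction is *universal* if it accepts every return, as a matrix of ones does.

**LEMMA 1.** *Replacing a junction by an equivalent one does not affect the existence of a tour.*

*Proof.* Delete from a tour the arcs of the junction. What remains is a set of disjoint paths, possibly of length zero, that lead from $S$ to $R$ and cover all nodes. These paths define a return $\rho$. A bijection $\mu:R\to S$ completes them to a tour exactly when $\rho\mu$ is a single cycle. ∎

**LEMMA 2.** *Let a junction be given by a matrix $H$ that has a matching. Suppose its rows are divided into nonempty sets $R_1,R_2$ and its columns into $S_1,S_2$, with only zeros on $R_1\times S_2$ and only ones on $R_2\times S_1$. Put $d=|S_1|-|R_1|$. Without affecting the existence of a tour, we may introduce $d$ new nodes and replace $H$ by*

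- *$H_1$, the submatrix on $R_1\times S_1$ with the new nodes added as full rows, and*
- *$H_2$, the submatrix on $R_2\times S_2$ with the new nodes added as full columns.*

*Both $H_1$ and $H_2$ have matchings.*

*Proof.* Every matching of $H$ has exactly $d$ arcs from $R_2$ to $S_1$. Inserting one new node into each gives matchings of $H_1$ and $H_2$. Conversely, suppressing the new nodes turns any such pair of matchings into a matching of $H$. Neither operation changes the number of cycles. ∎

Reversing all arcs preserves the existence of a tour and transposes every matrix. Each replacement justified below therefore applies to transposes as well. We will also use the basic property of an *interchange* [11, Lemma 1]: exchanging the successors of two nodes on different cycles of a permutation merges those cycles.

## WHERE CONNECTEDNESS SUFFICES

A matrix avoids $L$ exactly when any two rows that intersect are nested.

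**LEMMA 3.** *A block that avoids $L$ is universal.*

*Proof.* Here $\Gamma_i$ denotes row $i$ of the block. Fix a return $\rho$, and choose a matching $\mu$ for which $\rho\mu$ has as few cycles as possible. Suppose there are at least two.

The graph $D_\mu$ on the rows is strongly connected, so it has a directed circuit that meets two cycles of $\rho\mu$. Take a shortest such circuit. Let $j$ be a row on it with $|\Gamma_j|$ least, and let $i$ and $l$ precede and follow $j$. Since $\mu(j)\in\Gamma_i\cap\Gamma_j$ and $\mu(l)\in\Gamma_j\cap\Gamma_l$, we have

$$\Gamma_j\subseteq\Gamma_i,\qquad \Gamma_j\subseteq\Gamma_l.$$

If $j$ and $l$ were on the same cycle of $\rho\mu$, then $i\ne l$, and the arc $i\to l$ would give a shorter circuit that still meets two cycles. Hence $j$ and $l$ are on different cycles. But $\mu(l)\in\Gamma_j$ and $\mu(j)\in\Gamma_l$, so their interchange is allowed. This contradicts the choice of $\mu$. ∎

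**THEOREM 1.** *If each block of $G$ avoids $L$ or avoids its transpose, then $G$ has a tour if and only if (1) holds.*

*Proof.* Assume (1). By Lemmas 1 and 3 we may replace every block by a matrix of ones. In the new system take an assignment with the fewest cycles. The rows of any one block lie on a single cycle, since otherwise an interchange would apply. Its columns lie on the same cycle. Thus no usable arc of $G$ joins two cycles, and by (1) there is only one cycle. ∎

Two examples will show that no matrix larger than $L$ can be used here. Consider the graphs with adjacency matrices

$$U=(110/101/011),\qquad C=(0110/1100/0011/1001).\tag{3}$$

In cycle notation, the assignments of $U$ are $(1\,2)$ and $(2\,3)$. Those of $C$ are $(1\,2)$ and $(1\,3\,4)$. Both graphs satisfy (1), and neither has a tour.

## NETWORKS OF SWITCHES

A *network* consists of $k$ wires, leading from $k$ rows to $k$ columns, together with a sequence of switches. Each switch joins two wires, and along each wire the switches occur in the order of the sequence. When a switch is *on*, the traffic on its two wires is exchanged. When it is *off*, the traffic passes straight through.

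The switches are partitioned into groups, each marked either "exactly one" or "at most one." A setting is *admissible* if the number of switches that are on in each group agrees with its mark. The bijections produced by the admissible settings form a junction.

A switch that is alone in an "at most one" group is unrestricted. With $\binom k2$ unrestricted switches, arranged like the comparisons of bubble sort, we can produce every permutation of $k$ wires. We call this network a *mixer*.

We need two published results. The matrices in them are symmetric, have zero diagonal, and are taken over $GF(2)$. We write $Q[X]$ for a principal submatrix and count the empty matrix as nonsingular.

**(A)** (Cohn and Lempel [6].) Let $\sigma$ be a permutation with one cycle, and let $\alpha_1,\dots,\alpha_m$ be disjoint transpositions. Put $Q_{st}=1$ exactly when $s\ne t$ and the points of $\alpha_s$ and $\alpha_t$ alternate around $\sigma$. Then $\sigma\prod_{s\in X}\alpha_s$ has one cycle if and only if $Q[X]$ is nonsingular.

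**(B)** (Geelen, Iwata and Murota [10].) For a matrix $Q$ indexed by a set $\Omega$, and for $Z\subseteq\Omega$, let

$$\mathcal D(Q,Z)=\{X\subseteq\Omega: Q[X\triangle Z]\text{ is nonsingular}\}.$$

Whether two such families on $\Omega$ have a common member can be decided in deterministic polynomial time. This is the linear delta-matroid parity problem for their direct sum, with the two copies of each element paired; see also [13].

**THEOREM 2.** *If every junction of a system is given as a network, the existence of a tour can be decided in time polynomial in the number of nodes and switches.*

*Proof.* Place a new node at each of the two points where a switch $s$ meets its wires, and let $\alpha_s$ transpose these nodes. Let $\pi$ send each row and each new node to the next node along its wire. If $X$ is the set of switches that are on, the traffic follows

$$\pi_X=\pi\prod_{s\in X}\alpha_s .$$

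Within a network the traffic meets switches in increasing order, so every cycle of $\pi_X$ contains an original node. We therefore seek an admissible $X$ for which $\pi_X$ has one cycle.

First ignore the marks. As long as some switch has its two nodes on different cycles, change its setting. Each change merges two cycles. If the process stops with several cycles, the node set of each is invariant under every $\alpha_s$, and hence under every $\pi_X$. Then there is no tour. Otherwise we reach a set $X_0$ for which $\pi_{X_0}$ has one cycle. Form the matrix $Q$ of (A) for this cycle. Then

$$\pi_X\text{ has one cycle}\iff X\in\mathcal D(Q,X_0).\tag{4}$$

Next add a new *slack* element to each "at most one" group, and let $\Omega$ consist of the switches and the slack elements. Admissible settings correspond to subsets of $\Omega$ that meet every group exactly once.

These subsets form a family of the kind in (B). In each group choose a center $z$, and take the adjacency matrix of the star joining $z$ to the other members. Its nonsingular principal submatrices are indexed by $\varnothing$ and by the pairs containing $z$. Symmetric difference with $\{z\}$ turns these sets into the singletons. So we use the direct sum of the star matrices, with $Z$ the set of centers.

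Finally, let $Q'$ be the matrix on the slack elements with all off-diagonal entries one. A principal submatrix of $Q'$ is nonsingular exactly when its order is even. By (4), the family $\mathcal D(Q\oplus Q',X_0)$ consists of the settings that give one cycle, each extended by any even set of slack elements. Adding one slack element to $X_0$, if there is one, gives the odd extensions. At most two applications of (B) now decide the question. ∎

## REDUCING BLOCKS TO NETWORKS

Call a matrix *colored* if the zero sets of any two rows are equal or disjoint. Its zeros then form nonempty rectangles, no two of which share a row or a column. We call these rectangles its *colors*. A $p\times q$ color has *size* $p+q$.

We will use a theorem of Woodall [18]. A loopless directed graph on $k\ge2$ nodes has a Hamiltonian circuit if, whenever $i\ne j$ and there is no arc $i\to j$, the outdegree of $i$ and the indegree of $j$ have sum at least $k$.

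**LEMMA 4.** *A square colored matrix $H$ that has a matching is equivalent to a network, which can be constructed in polynomial time.*

*Proof.* Let $k$ be the order of $H$. We may assume $k\ge2$. Since there is a matching, no color has size greater than $k$.

*Case (i). No color has size greater than $k-2$.* Given a return $\rho$, draw an arc $i\to j$ between distinct rows when $H$ has a one at $(i,\rho^{-1}(j))$. A missing arc corresponds to a zero in some $p\times q$ color. Its degree sum is at least

$$(k-q-1)+(k-p-1)\ge k.$$

By Woodall's theorem $\rho$ is accepted. Thus $H$ is equivalent to a mixer.

*Case (ii). Some $p\times q$ color has size $k$.* Its $p$ rows must be matched to the $p$ columns outside it, and the other $q$ rows to its $q$ columns. Both of these submatrices consist of ones, so two mixers suffice.

In the remaining cases a largest color $Z$ is $p\times q$ with $p+q=k-1$. Let $H'$ be the $(q+1)\times(p+1)$ submatrix on the rows and columns that do not meet $Z$. All entries outside $Z$ and $H'$ are ones.

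*Case (iii). Deleting some row $r$ and column $s$ from $H'$ leaves only zeros.* These zeros form a whole color, because no color is larger than $Z$. Hence row $r$ and column $s$ of $H$ have no zero except possibly at $(r,s)$. The rest of $H$ is the direct sum of two squares of ones, of orders $p$ and $q$. A matching either uses $(r,s)$, or sends $r$ into one square and sends a row of that same square to $s$.

Run a wire from $r$ to $s$. On the wires of each square place a mixer, then a switch joining one of them to the wire from $r$, and then a second mixer. The two joining switches form a group. Mark it "at most one" if the entry $(r,s)$ is one, and "exactly one" otherwise. This network produces precisely the matchings of $H$.

*Case (iv). A one remains whenever a row and a column are deleted from $H'$.* We show that $H$ is universal, so that a mixer suffices.

Take two points $u$ and $w$. Attach to $u$ the rows of $H'$ and the columns of $Z$. Attach to $w$ the rows of $Z$ and the columns of $H'$. A row and a column attached to the same point always meet in a one. Given a return $\rho$, draw for each column $j$ an arc from the point of $j$ to the point of $\rho(j)$. Since $u$ has $q+1$ incoming and $q$ outgoing arcs, there is one more arc $w\to u$ than there are arcs $u\to w$.

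Suppose $H'$ has a one at $(r,s)$ with $\rho(s)\ne r$. Splice the arc ending at row $r$ to the arc beginning at column $s$. The resulting graph is balanced. If it still has an arc between $u$ and $w$, it has an Euler circuit. That circuit defines a matching $\mu$, with $\mu(r)=s$, for which $\rho\mu$ has one cycle. It remains to choose $(r,s)$.

If there is no arc $u\to w$, there is just one arc $w\to u$. It belongs to a column $s_0$ and a row $r_0$ of $H'$. Choose a one of $H'$ outside row $r_0$ and column $s_0$. Then $\rho(s)\ne r$, and the arc $w\to u$ survives.

If there is an arc $u\to w$, it survives every splice, so we need only $\rho(s)\ne r$. If no one of $H'$ had this property, the ones of $H'$ would lie in distinct rows and columns. By the hypothesis of this case there would be at least three of them. Then $H$ would contain the identity matrix of order three, which is not colored. ∎

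Call a square matrix a *flower* if it has the following form. There is a set $A$ of full columns. Each other column $x$ has a nonempty set $R_x$ of rows equal to $A\cup\{x\}$. All remaining rows are full.

**LEMMA 5.** *The matchings of a flower are exactly the bijections of a network that can be constructed in polynomial time.*

*Proof.* Pass the wires from each $R_x$ through a mixer, and let one output wire lead to column $x$. The other outputs, and the wires from the remaining full rows, lead to a final mixer whose outputs are the columns of $A$. Before the final mixer, join the wire of each of these full rows to every wire leading to a column $x\notin A$. The switches on one such full row's wire form an "at most one" group.

Traffic from $R_x$ that enters the wire of a full row cannot leave it before the final mixer. It therefore ends in $A\cup\{x\}$, and every admissible setting gives a matching.

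Conversely, take a matching. If column $x$ is matched to a row of $R_x$, route that row onto the wire leading to $x$. If it is matched to one of the remaining full rows, turn on the corresponding switch. All other traffic reaches the final mixer, which can distribute it as required. ∎

We can now treat the matrices (2).

**LEMMA 6.** *A block that avoids $K$ or avoids $E$ either is colored or avoids $L$.*

*Proof.* We may assume that the order is at least two, so each row has at least two ones. If $E$ is avoided, each row has at most one zero, and the block is colored.

If $K$ is avoided, two unequal rows that intersect have no common zero. Suppose the block is not colored. Then two unequal rows $\Gamma,\Gamma'$ have a common zero $z$, and so they are disjoint. Let $\Delta\ne\Gamma$ be a row that meets $\Gamma$. It contains the complement of $\Gamma$, and in particular $\Gamma'\cup\{z\}$. It therefore meets $\Gamma'$ and differs from it, so it also contains the complement of $\Gamma'$. Thus $\Delta$ is full.

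Now suppose two rows intersect and are not nested. Neither is full, and together they cover all columns. One of them meets $\Gamma$ and hence equals $\Gamma$. The other then meets $\Gamma$ and also equals it, a contradiction. ∎

**LEMMA 7.** *A matrix of order $k$ that has a matching and avoids $N$ can be split by Lemma 2 into at most $k$ matrices of order at most $k$, each of which is colored or a flower.*

*Proof.* Since $N$ is avoided, two rows that are not nested each have exactly one element outside the other. In particular, rows of different sizes are nested. Let $R_1$ consist of the rows of least size $m$, and let $S_1$ be their union.

If $|S_1|\le m+1$, each row of $R_1$ has at most one zero in $S_1$. Suppose instead that $|S_1|>m+1$, and take two unequal rows $A\cup\{x\}$ and $A\cup\{y\}$ in $R_1$. Every row of $R_1$ either contains $A$ or has the form $(A\cup\{x,y\})\setminus\{a\}$ with $a\in A$. Because $|S_1|>m+1$, some row is $A\cup\{z\}$ with $z\ne x,y$. A row of the second form would have both $x$ and $y$ outside this row, which is impossible. So every row of $R_1$ contains $A$.

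It follows that the submatrix on $R_1\times S_1$, made square by adding full rows, is colored or a flower. If $R_1$ contains all rows, we are done. Otherwise every other row contains $S_1$, and Lemma 2 applies. The matrix $H_1$ is the one just described. The matrix $H_2$ is a copy of a submatrix of $H$, since any $d$ columns of $S_1$ can serve as its new columns. It therefore avoids $N$ and has smaller order, and we continue with it. ∎

**THEOREM 3.** *Suppose each block of $G$ avoids at least one of the matrices (2) or their transposes, where the choice may vary from block to block. Then in polynomial time one can find a tour or determine that none exists.*

*Proof.* Lemmas 1–7 replace the blocks by networks of polynomial total size, and Theorem 2 decides whether there is a tour.

To find one when $n>1$, try contracting each arc $i\to j$ with $i\ne j$. This deletes row $i$ and column $j$ and identifies the two nodes. Every usable arc of the contracted graph comes from a usable arc of $G$, so its blocks are submatrices of the old blocks and the test still applies. Keep a contraction that has a tour, and repeat. ∎

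## THREE HARD BLOCKS

We turn to the lower bounds. They use the matrix $C$ of (3) and two others:

$$C=\begin{pmatrix}0&1&1&0\\1&1&0&0\\0&0&1&1\\1&0&0&1\end{pmatrix},\quad W=\begin{pmatrix}1&1&1&1\\1&1&0&0\\1&0&1&1\\1&0&0&1\end{pmatrix},\quad T=\begin{pmatrix}1&1&0&0\\1&1&1&0\\0&1&1&1\\0&0&1&1\end{pmatrix}.\tag{5}$$

For a matrix $H$ in (5), the *connection problem* is the following. We are given a set of *stations* and a list of quadruples $(v_1,v_2,v_3,v_4)$ of stations. Repetitions are allowed, and every station occurs. For each quadruple we must choose a matching $\mu$ of $H$, so that the edges $v_iv_{\mu(i)}$ together connect all stations.

**LEMMA 8.** *The connection problem is NP-hard for each of $C$, $W$ and $T$.*

*Proof.* For $C$ and $W$ we reduce from satisfiability with at most three occurrences of each variable, which is NP-complete [16]. Repeatedly eliminate variables that occur with only one sign, and complement variables where necessary. Each remaining variable then occurs once negated and once or twice unnegated.

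Take a station for each clause and one further station $o$. For a variable that is negated in clause $a$ and unnegated in clauses $b$ and $c$, possibly equal, take the quadruple $(o,a,b,c)$.

Given a satisfying truth assignment, choose $(1\,2)$ for each false variable and $(1\,3\,4)$ for each true one. These are matchings of both $C$ and $W$, and they connect every clause to $o$.

Conversely, every matching of $C$ or $W$ either equals $(1\,2)$ or fixes $2$. Given a connecting choice, make a variable false in the first case and true in the second. Each clause is an end of some edge that is not a loop, and the variable supplying that edge satisfies the clause.

For $T$ we reduce from the Hamiltonian path problem in cubic graphs, which is NP-complete [9, problem GT39]. Take two stations $u,u'$ for each vertex $u$, and the quadruple $(u',u,v,v')$ for each edge $uv$. The matchings of $T$ are the identity, $(1\,2)$, $(3\,4)$, $(1\,2)(3\,4)$ and $(2\,3)$.

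Given a Hamiltonian path, choose $(2\,3)$ on its edges and $(1\,2)(3\,4)$ elsewhere. Every vertex has an edge off the path, so all stations are connected.

Conversely, take a connecting choice. The station $u'$ can be joined only to $u$. Hence the edges on which $(2\,3)$ is chosen connect all vertices of the cubic graph. At most two of them meet any vertex $u$, since otherwise $u'$ would be isolated. They therefore contain a Hamiltonian path. ∎

Let $J=(11/11)$. In speaking of a direct sum we allow rows and columns to be ordered independently.

**THEOREM 4.** *The tour problem is NP-complete for graphs whose adjacency matrix is a direct sum of copies of $C$. The same holds for direct sums of copies of $W$ and $J$, and for direct sums of copies of $T$ and $J$.*

*Proof.* Membership in NP is clear. Given a connection problem for $H$, take a copy of $H$ for each quadruple. For each occurrence $v=v_i$ of a station, run a wire from column $i$ back to row $i$ of that copy. Put a mixer on the wires belonging to $v$.

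The nodes of the graph are the segments into which the switches cut the wires. A segment is a column of the copy of $H$, or of the switch, at which it begins. It is a row of the one at which it ends. Each switch contributes a summand $J$.

Choose a matching $\mu$ in each copy of $H$, and draw the arcs $v_i\to v_{\mu(i)}$. Each station has equally many incoming and outgoing arcs, and its mixer can pair them in any way. The mixers can thus be set to give a tour exactly when these arcs have an Euler circuit, that is, when they connect the stations. Lemma 8 now gives hardness for direct sums of copies of $H$ and $J$.

It remains to eliminate $J$ when $H=C$. The bipartite graph of $C$ is a circuit of length eight, so its rows and columns can be renumbered to make its two matchings $i\mapsto i$ and $i\mapsto i+1\pmod 4$. Introduce a node $a$ that is column 1 and row 3, and a node $b$ that is column 2 and row 4. The first matching gives the paths

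$$\text{row }1\to a\to\text{column }3,\qquad \text{row }2\to b\to\text{column }4.$$

The second gives

$$\text{row }1\to b\to a\to\text{column }4,\qquad \text{row }2\to\text{column }3.$$

Both cover $a$ and $b$. This copy of $C$ can therefore take the place of a copy of $J$. ∎

## THE CLASSIFICATION

We next show that the algorithm and the hard examples leave no gap between them.

**LEMMA 9.** *If $F$ is contained in each of $C$, $W$ and $T$, then $F$ or its transpose is contained in one of the matrices (2).*

*Proof.* Each matrix in (5) agrees with its transpose up to permutations of rows and columns. We may therefore assume that $F$ has no more rows than columns.

Deleting a row and a column from $C$ leaves, up to permutations,

$$(110/011/001)\quad\text{or}\quad(100/011/001).$$

The first has no full row or column. A copy of it in $W$ would have to omit row 1 and column 1, but that submatrix has only four ones. The five zeros of the second form a connected bipartite graph, whereas the zeros of $T$ form two components with three zeros each. Thus no $3\times3$ matrix is contained in all of (5), and $F$ has at most two rows.

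If $F$ has one row, it is contained in a row of $C$, and so in $E$. Otherwise it is contained in two rows of $C$, which form either $(1100/0011)$ or $(1100/0110)$.

The first of these is not contained in $W$, because any two rows of $W$ intersect. Deleting any of its columns gives $N$.

Columns 1, 3 and 4 of the second form $(100/010)$. This is not contained in $T$, because the zero sets of any two rows of $T$ are nested or disjoint. So $F$ omits one of these columns. Deleting column 1 or 3 gives $K$, and deleting column 4 gives $L$. ∎

The *triangular sum* of square matrices $H_1,\dots,H_m$ is obtained from their direct sum by putting ones wherever a row of $H_s$ meets a column of $H_t$ with $s<t$. Since the summands are square, no assignment can use an added entry. The two sums therefore have the same tours.

**LEMMA 10.** *Let $F$ have no zero row or column. If $H_1,\dots,H_m$ avoid $F$, then so does either their direct sum or their triangular sum. The choice depends only on $F$.*

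*Proof.* If the bipartite graph of $F$ is connected, a copy of $F$ in the direct sum must lie in one summand.

Otherwise consider a copy of $F$ in the triangular sum. Let $(r,s)$ and $(r',s')$ be ones in different components of $F$, so that $(r',s)$ and $(r,s')$ are zeros. Writing $b$ for the index of the summand to which a row or column belongs, we have

$$b(r)\le b(s)\le b(r')\le b(s')\le b(r).$$

So any two ones in different components lie in the same summand. There are at least two components, and every row and column of $F$ contains a one. Hence the whole copy lies in one summand. ∎

We can now state the main result.

**THEOREM 5.** *Fix a nonempty 0–1 matrix $F$, and consider the graphs all of whose blocks avoid $F$.*

*(a) Condition (1) guarantees a tour throughout this class if and only if $F$ or its transpose is contained in $L$.*

*(b) If $F$ or its transpose is contained in one of $L$, $N$, $K$, $E$, the tour problem on this class is solvable in polynomial time.*

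*(c) For every other $F$, the tour problem on this class is NP-complete.*

*For the graphs whose whole adjacency matrix avoids $F$, statements (a) and (b) hold for every $F$, and (c) holds for every $F$ without a zero row or column.*

*Proof.* Sufficiency in (a) is Theorem 1. For necessity, both graphs in (3) must lie outside the class, so $F$ is contained in both $U$ and $C$. The bipartite graph of $U$ is a circuit of length six, which does not occur in $C$. Thus $F$ is a proper submatrix of $U$. Deleting a row of $U$ gives $L$, and deleting a column gives its transpose. This argument applies to both classes.

Statement (b) follows from Theorem 3.

In (c), Lemma 9 shows that one of $C$, $W$, $T$ avoids $F$. Since $W$ and $T$ contain $J$, all summands in the corresponding case of Theorem 4 avoid $F$. This proves (c) for blocks, and Lemma 10 gives the statement for the whole matrix. ∎

## THE ALGORITHM, CONSEQUENCES AND EARLIER WORK

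### Steps of the Algorithm

For a graph satisfying the hypothesis of Theorem 3, the test is as follows.

P1. Find an assignment and compute the blocks. If there is no assignment, there is no tour.

P2. Replace each block that avoids $L$ or its transpose by a mixer.

P3. Split each remaining block that avoids $N$ or its transpose, as in Lemma 7.

P4. The matrices that remain are colored matrices, flowers, or transposes of flowers. Replace them by the networks of Lemmas 4 and 5.

S1. Ignoring the marks, merge cycles by changing switches. If several cycles remain, there is no tour.

S2. Form the families in the proof of Theorem 2, and apply (B) for each parity of the slack elements. A tour exists exactly when one of these tests succeeds.

### An Example

The graph $U$ of (3) falls under Case (iii) of Lemma 4, with $r=s=2$. Its network has a switch $a$ on wires 1 and 2, followed by a switch $b$ on wires 2 and 3. Exactly one of them must be on.

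Step S1 turns both on and obtains a single cycle, which meets the switches in the order $a,b,b,a$. The two pairs do not alternate, so $Q=0$. By (4), no other setting gives a single cycle. This setting is not admissible, and S2 reports that there is no tour.

### Prohibited Changeovers

**COROLLARY 1.** *The tour problem is NP-complete for graphs obtained from a graph with nested successor sets by deleting arcs, no two of which have the same tail or the same head. The same holds if such arcs are added instead.*

*Proof.* The rows of $W$ become nested if the entries $(2,4)$ and $(3,2)$ are changed to ones. They also become nested if, instead, the entry $(2,2)$ is changed to zero. A triangular sum of matrices with nested rows has nested rows. Apply these observations to the triangular sums of copies of $W$ and $J$ obtained from Theorem 4. ∎

Every graph with nested successor sets describes the free changeovers of a furnace for which cooling is free and heating is not. It is therefore NP-complete to decide whether such a furnace has a tour of cost zero when each job has at most one prohibited successor and at most one prohibited predecessor.

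### Euler Circuits

**COROLLARY 2.** *For a directed graph with arbitrarily colored arcs, one can decide in polynomial time whether there is an Euler circuit in which consecutive arcs always differ in color. This remains true if, at vertices of indegree at most three, the color rule is replaced by arbitrary lists of permitted transitions.*

*Proof.* We may assume that indegree equals outdegree at every vertex. Take the arcs as nodes and the permitted transitions as arcs. The adjacency matrix is a direct sum with one square summand for each vertex. A summand given by the color rule is colored, and so avoids $K$. A summand of order at most three avoids $E$. Theorem 3 applies. ∎

### Relations to Earlier Work

Graphs whose adjacency matrix avoids $L$ are the quasi-adjoint graphs of Błażewicz, Kasprzak, Leroy-Beaulieu and de Werra [2], who gave a polynomial algorithm for them. Theorem 1 is essentially their result applied to blocks. The preliminary removal of unnecessary arcs appears in [1], and further solvable classes containing the quasi-adjoint graphs are given by Kasprzak [12]. Theorem 5 determines how far such extensions can go when they are defined by excluding one matrix from the blocks.

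The work closest to the fifth section is that of Carraher and Hartke [4, 5]. They solved the colored Euler circuit problem when certain vertices of outdegree three are absent, and treated special cases in which those vertices occur. Our universal junctions correspond to their fixable vertices, and the cases of Lemma 4 parallel their analysis. The networks and Theorem 2 are what remove the restriction on degree three. The case of two colors is also treated in [14]. The delta-matroid description of Euler circuits that underlies Theorem 2 comes from the work of Bouchet; see [3].

On the side of hardness, Dvořák [8] showed that the Euler circuit problem with forbidden transitions is NP-complete for directed graphs of indegree at most four, and he also studied some polynomial cases. Thus hardness for blocks of order at most four is not new in itself. The classification requires it separately for each of the three matrices (5). Vairaktarakis [17] proved a different limit on the results of [11], the NP-completeness of the bottleneck problem with general cost densities. Szeider [15] classified permitted transition graphs for the problem of finding a path in an undirected graph.

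One case is not settled here. If $F$ has a zero row or column and is excluded from the whole adjacency matrix, Theorem 5 gives an algorithm when (b) applies, and gives hardness when the nonzero rows and columns of $F$ already form a hard matrix. It does not decide the other matrices of this kind. For exclusion from the blocks there are no such exceptions.
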